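\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbf R}
\newcommand{\CC}{\mathcal C}
\newcommand{\ox}{\overline{x}}
\newcommand{\oF}{\overline{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\title{\bf Strict Complementarity and the Critical Exponents\\ of the Level-Set Subdifferential Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The level-set subdifferential error bound of Zhu and Deng has an exponent $\gamma>0$. It is known to give linear convergence of the variable Bregman proximal gradient (VBPG) method for $\gamma\le1$, and the Kurdyka--{\L}ojasiewicz (KL) exponent $\gamma/2$ for $1\le\gamma<2$. We determine what it gives, for every $\gamma$, at a possibly non-isolated local minimizer of the sum of a smooth function and a polyhedral convex function. The answer depends on an integer $\kappa$, which equals $4$ under strict complementarity, $3$ if strict complementarity fails in exactly one direction, and $2$ otherwise. If $\gamma<\kappa-1$, the error bound improves itself to exponent one and VBPG converges linearly. If $\kappa-1\le\gamma<\kappa$, the KL property holds with exponent $\gamma/\kappa$, and this is best possible for every such $\gamma$. If $\gamma=\kappa$, there are $C^\infty$ problems on which every VBPG sequence started in a certain open set accumulates at a whole circle of minimizers. For unconstrained $C^\infty$ problems this can happen in three variables, but not in two, whatever the exponent.
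\end{abstract}

\section{Introduction}
We consider the composite problem
\begin{equation}
{\rm (P)}\qquad \min_{x\in\RR^n}\quad F(x)=f(x)+g(x),
\end{equation}
where $f$ is smooth and possibly nonconvex, and $g$ is convex and polyhedral. This covers unconstrained, linearly constrained and $\ell_1$-regularized minimization. The minimizers need not be isolated, and in overparametrized models they usually are not.

The variable Bregman proximal gradient (VBPG) method, which goes back to Cohen \cite{Cohen}, generates
\begin{equation}\label{vbpg}
x^{k+1}=\arg\min_{x\in\RR^n}\Big\{\langle\nabla f(x^k),x-x^k\rangle+g(x)+\frac1{\epsilon^k}D^k(x^k,x)\Big\},
\end{equation}
where $D^k$ is a Bregman distance. To analyze it near a point $\ox$ with value $\oF=F(\ox)$, Zhu and Deng \cite{ZD} (see also \cite{ZDLZ}) introduced the \emph{level-set subdifferential error bound} (level-set EB)
\[
\dist^\gamma(x,[F\le\oF])\le c\,\dist(0,\partial F(x)).
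\]
They define it for all $\gamma>0$ and prove linear convergence for $\gamma\le1$. Using \cite{AC}, they show that the KL property with exponent $\gamma/(\gamma+1)$ implies the level-set EB with exponent $\gamma$ \cite[Theorem 7.2]{ZD}. They also give a discontinuous function that satisfies the error bound and has no KL exponent \cite[Proposition 7.2]{ZD}.

The case $\gamma=1$ belongs to the error bound theory of Luo and Tseng \cite{LT} and is well understood. For problems such as (P) it is equivalent to the KL exponent $1/2$; see \cite{DIL,LP,ZD}. At a minimizer of a $C^2$ function it is also equivalent to the Morse--Bott property, by a theorem of Rebjock and Boumal \cite{RB}; see Feehan \cite{Feehan} for analytic functions.

Larger exponents do arise. For instance, overparametrized matrix factorization with rank-deficient data has KL exponent $3/4$ \cite{JO}, which corresponds to $\gamma=3$. But much less is known about what the error bound implies when $\gamma>1$. Theorems 3.1 and 7.3 of \cite{ZD} give the KL exponent $\gamma/2$ for $1\le\gamma<2$. Liu, Pan, Wu and Yang \cite[Proposition 2.2]{LPWY} obtain $\max\{\gamma/(\gamma+1),\gamma/2\}$ from H\"older subregularity of $\partial F$, and Wu, Lee and Xie \cite[Proposition 5.4]{WLX} treat general gauge functions. We know of no better exponent in the literature. The exponent $\gamma/2$ does not invert the forward implication, and it says nothing when $\gamma\ge2$.

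This leads to the following questions. For which $\gamma$ is the level-set EB a restatement of the KL property? When it is not, how much is lost, and do the iterates still converge? The answers turn out to depend on how badly strict complementarity fails. Let $\ox$ be a local minimizer, let $\CC=\{v:F'(\ox;v)=0\}$ be the critical cone, and put
\begin{equation}\label{kappa}
\ell=\dim\CC-\dim(\CC\cap-\CC),\qquad \kappa=\max\{4-\ell,\,2\}.
\end{equation}
We call $\kappa$ the \emph{critical exponent} at $\ox$. Strict complementarity means $\ell=0$, and it always holds when $g=0$. For $g=\lambda\|\cdot\|_1$ with $\lambda>0$, the number $\ell$ counts the indices with $\ox_i=0$ and $|\partial_if(\ox)|=\lambda$. We prove the following statements about the level-set EB with exponent $\gamma$ at $\ox$.
\begin{itemize}
\item[(i)] If $\gamma<\kappa-1$, then the level-set EB holds with exponent $1$, and a VBPG sequence that accumulates at $\ox$ converges linearly (Theorem \ref{th:rates}).
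\item[(ii)] If $\kappa-1\le\gamma<\kappa$, then $F$ has KL exponent $\gamma/\kappa$ at $\ox$ (Theorem \ref{th:KL}). For each $\kappa$ and each such $\gamma$ this is optimal, even for $f\in C^\infty$ (Theorem \ref{th:sharp}).
\item[(iii)] If $\gamma=\kappa$, then the KL property can fail for every desingularizing function, and VBPG can fail to converge from an open set of initial points, even for $f\in C^\infty$ (Theorem \ref{th:div}).
\item[(iv)] If $n=2$, $g=0$ and $f\in C^\infty$, then a VBPG sequence that accumulates at $\ox$ converges, whatever $\gamma$ is (Theorem \ref{th:plane}).
\end{itemize}
In particular, for minimizers with critical exponent $\kappa$, the converse of the implication in \cite[Theorem 7.2]{ZD} is valid exactly for $\gamma\le\kappa-1$. Under strict complementarity the range of linear convergence grows from $\gamma\le1$ to $\gamma<3$, and the range of convergence grows from $\gamma<2$ to $\gamma<4$. The positive results in (i) and (ii) use four derivatives of $f$, and further derivatives do not improve them.

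The numbers $4$, $3$, $2$ have a simple meaning. They are the lowest degrees of a polynomial that has both a global minimizer and a non-global local minimizer on a line, a half-line and a quadrant, respectively.

Section \ref{sec:pre} collects preliminaries. Section \ref{sec:KL} derives the KL exponent, and Section \ref{sec:rates} gives the self-improvement of the error bound and the convergence rates. Sections \ref{sec:sharp} and \ref{sec:div} contain the extremal examples. Section \ref{sec:plane} treats two variables.

\section{Notations and preliminaries}\label{sec:pre}
We use the Euclidean norm, and write $N_Q$ for the normal cone of a convex set $Q$. The letters $c$ and $C$ denote positive constants that may change from line to line. The following assumption is in force throughout.

\begin{assumption}\label{a1}
{\rm(i)} $f\in C^4(\RR^n)$ and $\nabla f$ is $L$-Lipschitz. {\rm(ii)} $g$ is proper and its epigraph is a convex polyhedron. {\rm(iii)} $F$ is level-bounded.
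\end{assumption}

Then $F$ is continuous on its closed domain, and its proximal and limiting subdifferentials both equal $\partial F=\nabla f+\partial g$. For a reference point $\ox$ we set
\[
\oF=F(\ox),\qquad d(x)=\dist(x,[F\le\oF]),\qquad R(x)=\dist(0,\partial F(x)).
\]

\begin{definition}[Level-set EB and KL exponent \cite{ZD}]
$F$ satisfies the \emph{level-set EB with exponent $\gamma>0$} at $\ox$ if $d(x)^\gamma\le CR(x)$ for all $x\in\dom F$ near $\ox$ with $F(x)>\oF$. It has \emph{KL exponent $\alpha\in(0,1)$} at $\ox$ if $(F(x)-\oF)^\alpha\le CR(x)$ for all such $x$.
\end{definition}

Both conditions become weaker as the exponent grows. The general \emph{KL property} asks that $\varphi'(F(x)-\oF)R(x)\ge1$ for all such $x$. Here the desingularizing function $\varphi$ is continuous and concave on some $[0,\nu)$, vanishes at $0$, and is $C^1$ with $\varphi'>0$ on $(0,\nu)$.

\subsection{The VBPG method}
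In \eqref{vbpg}, $x^0\in\dom F$ and $D^k(x,y)=K^k(y)-K^k(x)-\langle\nabla K^k(x),y-x\rangle$. We impose the same conditions as \cite{ZD}.

\begin{assumption}\label{a2}
Each $K^k$ is $m$-strongly convex with $M$-Lipschitz gradient, and $0<\underline\epsilon\le\epsilon^k\le\overline\epsilon<m/L$.
\end{assumption}

Let $\Delta^k=x^{k+1}-x^k$. The optimality condition for \eqref{vbpg} gives $\xi^k\in\partial g(x^{k+1})$ with $\nabla f(x^k)+\xi^k=(\nabla K^k(x^k)-\nabla K^k(x^{k+1}))/\epsilon^k$. Hence, for every $z$ in the segment $[x^k,x^{k+1}]$,
\begin{equation}\label{step}
\langle\nabla f(z)+\xi^k,\Delta^k\rangle\le-c_1\|\Delta^k\|^2,\qquad
\|\nabla f(z)+\xi^k\|\le c_2\|\Delta^k\|,
\end{equation}
where $c_1=m/\overline\epsilon-L>0$ and $c_2=M/\underline\epsilon+L$. It follows that
\begin{equation}\label{descent}
F(x^{k+1})\le F(x^k)-c_1\|\Delta^k\|^2,\qquad R(x^{k+1})\le c_2\|\Delta^k\|.
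\end{equation}
Thus $\{x^k\}$ is bounded, $\Delta^k\to0$ and $R(x^k)\to0$. The set $\Omega$ of accumulation points is compact and connected, it consists of critical points, and $F=\lim F(x^k)$ on it. The following result is known for all sequences satisfying \eqref{descent}.

\begin{proposition}[Convergence under the KL property \cite{ABS,FGP}]\label{pr:KL}
If $F$ has the KL property at some $\ox\in\Omega$, then $\sum\|\Delta^k\|<\infty$ and $x^k\to\ox$. With KL exponent $1/2$, both $\{F(x^k)\}$ and $\{x^k\}$ converge $R$-linearly. With KL exponent $\alpha\in(1/2,1)$,
\[
F(x^k)-\oF=O\big(k^{-1/(2\alpha-1)}\big),\qquad\|x^k-\ox\|=O\big(k^{-(1-\alpha)/(2\alpha-1)}\big).
\]
\end{proposition}

\subsection{Reduction to the critical cone}
From here to the end of Section \ref{sec:rates}, $\ox$ is a local minimizer of $F$, normalized so that $\ox=0$ and $\oF=0$. Put
\[
h(x)=f(x)-f(0)-\langle\nabla f(0),x\rangle .
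\]
Let $E$ be the linear span of $\CC$. If $\kappa\ge3$, then
\begin{equation}\label{half}
\CC=\{x\in E:\Lambda(x)\ge0\}
\end{equation}
for a linear form $\Lambda$ on $E$, with $\Lambda=0$ if $\kappa=4$ and $\Lambda\ne0$ if $\kappa=3$.

\begin{lemma}\label{le:cone}
There is $c_0>0$ such that the following hold for all $x\in\dom F$ near $0$.
\begin{itemize}
\item[{\rm(i)}] If $x\notin\CC$, then $R(x)\ge c_0$.
\item[{\rm(ii)}] If $x\in\CC$, then $F(x)=h(x)\ge0$ and $R(x)=\dist(0,\nabla h(x)+N_\CC(x))$. In particular, $\langle\nabla h(x),x-x'\rangle\le R(x)\|x-x'\|$ for all $x'\in\CC$.
\item[{\rm(iii)}] If $F(x)\le0$, then $x\in\CC$ and $h(x)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $\sigma=F'(0;\cdot)$ is nonnegative, convex and polyhedral, its zero set is $\CC$, and $F=h+\sigma$ near $0$. Hoffman's bound \cite{Hoffman} gives $c_0>0$ with $\sigma\ge2c_0\dist(\cdot,\CC)$. We work in a neighborhood of $0$ on which $\|\nabla h\|\le c_0$.

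(i): Let $x'$ be the projection of $x$ onto $\CC$. Every $\xi\in\partial\sigma(x)$ satisfies $\langle\xi,x-x'\rangle\ge\sigma(x)\ge2c_0\|x-x'\|$. So $\|\xi\|\ge2c_0$ and $\|\nabla h(x)+\xi\|\ge c_0$.

(ii): We have $\partial\sigma(x)\subset N_\CC(x)$. Since $\sigma\ge2c_0\dist(\cdot,\CC)$, every element of $N_\CC(x)$ of norm at most $2c_0$ lies in $\partial\sigma(x)$. This applies to the projection of $-\nabla h(x)$ onto $N_\CC(x)$, which proves the formula for $R(x)$. The last inequality follows because $\langle\xi,x-x'\rangle\ge0$ for $\xi\in N_\CC(x)$.

(iii): Such an $x$ is a local minimizer, so $R(x)=0$. Now use (i) and (ii).
\end{proof}

\section{Function-value proximity and the KL exponent}\label{sec:KL}
The exponent $\gamma/2$ in \cite{ZD,LPWY} comes from an estimate along the segment between $x$ and its projection onto the level set, which leaves an error of order $d(x)^2$. We use in addition that $F\ge\oF$ on the \emph{prolongation} of this segment. How far the segment can be prolonged depends on the shape of $\CC$. The resulting inequality resembles that of Bochnak and {\L}ojasiewicz \cite{BL} for analytic functions, with the distance to the level set in place of the distance to a point.

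\begin{proposition}[Function-value proximity of order $\kappa$]\label{pr:prox}
For all $x\in\CC$ near $0$,
\begin{equation}\label{prox}
F(x)\le2\,d(x)R(x)+C\,d(x)^\kappa .
\end{equation}
\end{proposition}

\begin{proof}
Let $x_p$ be a projection of $x$ onto $[F\le0]$, and write $d=d(x)\le\|x\|$. Put $\psi(\tau)=h(x_p+\tau(x-x_p))$ for $|\tau|\le3$. By Lemma \ref{le:cone}, $x_p\in\CC$ and
\[
\psi(0)=0,\qquad\psi(1)=F(x),\qquad\psi'(1)\le d\,R(x).
\]
Moreover, $\psi(\tau)\ge0$ whenever $x_p+\tau(x-x_p)\in\CC$. For $j\le4$ we have $|\psi^{(j)}|\le Cd^j$, with $C$ independent of $x$. So a linear identity among values of $\psi$ and $\psi'$ that holds for the Taylor polynomial of $\psi$ at $0$ of degree $\kappa-1$ holds for $\psi$ up to an error $O(d^\kappa)$.

\emph{Case $\kappa=2$.} Here $\psi(1)=\psi'(1)+O(d^2)$.

\emph{Case $\kappa=3$.} Suppose first that $\Lambda(x)\ge\Lambda(x_p)$. Then the ray $\tau\ge0$ stays in $\CC$, so $\psi(3)\ge0$. Checking on $\tau$ and $\tau^2$, we find
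\[
\psi(1)=2\psi'(1)-\tfrac13\psi(3)+O(d^3).
\]
If instead $\Lambda(x)<\Lambda(x_p)$, then $\Lambda(x_p)>0$. So $\psi\ge0$ on both sides of $0$, and $\psi'(0)=0$. This gives $\psi(1)=\frac12\psi'(1)+O(d^3)$.

\emph{Case $\kappa=4$.} The whole line lies in $\CC$, so $\psi'(0)=0$ and $\psi(2)\ge0$. Checking on $\tau^2$ and $\tau^3$, we find
\[
\psi(1)=\psi'(1)-\tfrac14\psi(2)+O(d^4).
\]
In each case \eqref{prox} follows.
\end{proof}

\begin{theorem}[Level-set EB implies KL]\label{th:KL}
Suppose that the level-set EB holds at the local minimizer $\ox$ with exponent $\gamma\in(0,\kappa)$. Then $F$ has KL exponent
\[
\alpha=\max\Big\{\frac\gamma{\gamma+1},\frac\gamma\kappa\Big\}
\]
at $\ox$. In particular, for $\gamma\le\kappa-1$ the level-set EB with exponent $\gamma$ is equivalent to the KL exponent $\gamma/(\gamma+1)$.
\end{theorem}

\begin{proof}
The KL inequality is trivial at points near $0$ with $R(x)\ge\min\{1,c_0\}$. All other points lie in $\CC$ by Lemma \ref{le:cone}(i). At such points with $F(x)>0$, inserting $d(x)\le CR(x)^{1/\gamma}$ into \eqref{prox} gives
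\[
F(x)\le C\big(R(x)^{1+1/\gamma}+R(x)^{\kappa/\gamma}\big)\le2CR(x)^{1/\alpha}.
\]
If $\gamma\le\kappa-1$, then $\alpha=\gamma/(\gamma+1)$, and the reverse implication is \cite[Theorem 7.2]{ZD}.
\end{proof}

\begin{remark}
Local minimality cannot be dropped. Let $F(u,y)=u^{2q}-y^2$ near the origin, with an integer $q\ge2$. Where $F>0$ we have $d\le|u|^q$ and $R\ge|u|^{2q-1}$, so the level-set EB holds with $\gamma=2-1/q$. Along $y=0$ one sees that no KL exponent is smaller than $1-1/(2q)=\gamma/2$.
\end{remark}

\section{Self-improvement of the error bound and convergence rates}\label{sec:rates}
We now show that the optimal exponent of the level-set EB never lies strictly between $1$ and $\kappa-1$. The first lemma is a penalization argument in the manner of Ekeland \cite{Ekeland}.

\begin{lemma}[Points of slow ascent]\label{le:slow}
Let $Q$ be the intersection of a closed convex cone with a closed ball centered at $0$. Let $v$ be continuous on $Q$, with $0\le v(w)\le(A\|w\|)^N$ for some $A,N>0$. Suppose that $v$ does not vanish identically near $0$. Then there are $w_j\to0$ in $Q$ such that $\rho_j=v(w_j)^{1/N}>0$ and
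\[
v(w)\le(\rho_j+2A\|w-w_j\|)^N\qquad\forall w\in Q.
\]
\end{lemma}

\begin{proof}
Take $z_j\to0$ with $v(z_j)>0$, and let $w_j$ maximize $v(w)^{1/N}-2A\|w-z_j\|$ over $Q$. The maximum is positive, so
\[
2A\|w_j-z_j\|<\rho_j\le A\|w_j-z_j\|+A\|z_j\|.
\]
Hence $\rho_j>0$ and $\|w_j\|\le2\|z_j\|$. The asserted bound follows from maximality and the triangle inequality.
\end{proof}

We apply the lemma after eliminating the directions in which the Hessian is positive definite. This elimination is the classical splitting argument behind the Morse--Bott lemma; compare \cite{Feehan}.

\begin{proposition}[A dichotomy]\label{pr:dich}
If $\kappa\in\{3,4\}$, then one of the following holds at $\ox$.
\begin{itemize}
\item[{\rm(a)}] $F$ satisfies the level-set EB with exponent $1$ and has KL exponent $1/2$.
\item[{\rm(b)}] $F$ has no KL exponent smaller than $1-1/\kappa$.
\end{itemize}
\end{proposition}

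\begin{proof}
By \eqref{half}, $E=\CC\cup-\CC$. Since $h\ge0$ on $\CC$ near $0$ and $\nabla h(0)=0$, the Hessian of $h|_E$ at $0$ is positive semidefinite. Let $W\subset E$ be its kernel. Choose a complement $U$ of $W$ in $E$ such that $\Lambda$ vanishes on $U$ or on $W$. This is possible because $\ker\Lambda+W=E$ whenever $\Lambda|_W\ne0$. Then
\[
\CC=\CC_U+\CC_W,\qquad\text{where }\CC_U=\CC\cap U,\quad\CC_W=\CC\cap W .
\]
For some $\mu>0$ and small $\delta>0$, the function $h(u+w)$ is $\mu$-strongly convex in $u\in U$ on the set $\|u\|,\|w\|\le\delta$. For small $w\in W$, let $u(w)$ be its minimizer over $\{u\in\CC_U:\|u\|\le\delta\}$, and let $v(w)=h(u(w)+w)$. The map $u(\cdot)$ is continuous and $u(0)=0$, so the constraint $\|u\|\le\delta$ is inactive for small $w$. By Danskin's theorem, $v$ is $C^1$ and
\begin{equation}\label{danskin}
\langle\nabla v(w),e\rangle=\langle\nabla h(u(w)+w),e\rangle\qquad\forall e\in W.
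\end{equation}
If $\CC_U=U$, then $v$ is $C^3$ by the implicit function theorem.

On $W$ the derivatives of $h$ at $0$ vanish up to order two. If $\kappa=4$, then $h\ge0$ on $W$ near $0$, so the cubic term vanishes too. Therefore, for some $A>0$ and all small $w\in\CC_W$,
\[
0\le v(w)\le h(w)\le(A\|w\|)^\kappa .
\]

Suppose that $v=0$ on $\CC_W$ near $0$. Let $x=u+w\in\CC$ be small, and put $x'=u(w)+w\in\CC$. Then $F(x')=0$. Strong convexity and Lemma \ref{le:cone}(ii) give
\[
0\le F(x)\le R(x)\|x-x'\|-\frac\mu2\|x-x'\|^2 .
\]
Hence $d(x)\le\|x-x'\|\le2R(x)/\mu$ and $F(x)\le R(x)^2/(2\mu)$. Together with Lemma \ref{le:cone}(i), this proves (a).

Otherwise apply Lemma \ref{le:slow} on $\CC_W$ with $N=\kappa$. We claim that
\begin{equation}\label{gradv}
\|\nabla v(w_j)\|\le C\rho_j^{\kappa-1}.
\end{equation}
For a unit vector $e\in\CC_W$, the function $\psi(\tau)=v(w_j+\tau e)$ satisfies $\psi(0)=\rho_j^\kappa$ and, for large $j$, $0\le\psi(\tau)\le(\rho_j+2A\tau)^\kappa$ on $[0,2\rho_j]$. Thus $\psi'(0)\le2\kappa A\rho_j^{\kappa-1}$, which proves \eqref{gradv} if $\CC_W=W$. If $\CC_W\ne W$, then $\kappa=3$ and $\CC_U=U$. So $v$ is $C^3$, and
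\[
2\rho_j\psi'(0)=-3\psi(0)+4\psi(\rho_j)-\psi(2\rho_j)+O(\rho_j^3)=O(\rho_j^3).
\]
Since $W=\CC_W\cup-\CC_W$, we again obtain \eqref{gradv}.

Let $x_j=u(w_j)+w_j$. By Lemma \ref{le:cone}(ii), $R(x_j)$ is the maximum of $-\langle\nabla h(x_j),e\rangle$ over the vectors $e$ tangent to $\CC$ at $x_j$ with $\|e\|\le1$. Write $e=e_U+e_W$, where $e_U$ is tangent to $\CC_U$ at $u(w_j)$, $e_W\in W$ and $\|e_W\|\le C$. Optimality of $u(w_j)$ gives $\langle\nabla h(x_j),e_U\rangle\ge0$. By \eqref{danskin} and \eqref{gradv}, $R(x_j)\le C\rho_j^{\kappa-1}$. As $F(x_j)=\rho_j^\kappa>0$ and $x_j\to0$, (b) holds.
\end{proof}

\begin{theorem}[Convergence rates of VBPG]\label{th:rates}
Suppose that the level-set EB holds at the local minimizer $\ox$ with exponent $\gamma<\kappa$. Then every VBPG sequence that accumulates at $\ox$ has finite length and converges to $\ox$. Moreover, the following statements hold.
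\begin{itemize}
\item[{\rm(i)}] If $\gamma<\kappa-1$ or $\gamma\le1$, then the level-set EB holds with exponent $1$, $F$ has KL exponent $1/2$, and $\{F(x^k)\}$ and $\{x^k\}$ converge $R$-linearly.
\item[{\rm(ii)}] Otherwise,
\[
F(x^k)-\oF=O\big(k^{-\kappa/(2\gamma-\kappa)}\big),\qquad\|x^k-\ox\|=O\big(k^{-(\kappa-\gamma)/(2\gamma-\kappa)}\big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
If $\gamma\le1$, the level-set EB holds with exponent $1$, and Theorem \ref{th:KL} gives KL exponent $1/2$. If $1<\gamma<\kappa-1$, that theorem gives the KL exponent $\gamma/(\gamma+1)<1-1/\kappa$, so alternative (a) of Proposition \ref{pr:dich} holds. In the remaining cases it gives the KL exponent $\gamma/\kappa\in(1/2,1)$. Now apply Proposition \ref{pr:KL}.
\end{proof}

\begin{remark}
Theorem \ref{th:KL} and Proposition \ref{pr:dich} are local and depend only on $F$. They therefore apply to the SCAD and MCP penalties whenever no $|\ox_i|$ is a positive breakpoint of the penalty. Also, at a nondegenerate minimizer of a partly smooth function, error bounds and KL inequalities transfer to and from the active manifold with unchanged exponents \cite{WLX}. If the manifold and the restricted function are $C^4$, both results thus apply in a chart, with $\kappa=4$.
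\end{remark}

\section{Sharpness of the exponents}\label{sec:sharp}
Let $Y_4=\RR$, $Y_3=\RR_+$ and $Y_2=\RR_+^2$. For $y\in Y_\kappa$ and real parameters $a,b$, define
\begin{align*}
\Phi_\kappa(y;a,b)&=\int_0^y\tau^{\kappa-3}\big((\tau-a)^2+ab\big)\,d\tau\qquad(\kappa=3,4),\\
\Phi_2(y;a,b)&=(y_1+y_2-a)^2+y_2(2y_1+y_2+b).
\end{align*}
Each $\Phi_\kappa$ is a homogeneous polynomial of degree $\kappa$ in $(y,a,b)$. We record that
\begin{equation}\label{dphi2}
\nabla_y\Phi_2=(2y_1+4y_2-2a,\ 4y_1+4y_2-2a+b).
\end{equation}
Put $t_0=0$ for $\kappa=3,4$, and $t_0=(1,0)$ for $\kappa=2$. Then $\Phi_\kappa(at_0;a,b)=0$.

\begin{lemma}\label{le:growth}
If $y\in Y_\kappa$, $a\ge0$ and $b\ge-a/16$, then $\Phi_\kappa(y;a,b)\ge c\|y-at_0\|^\kappa$.
\end{lemma}

\begin{proof}
Since $\Phi_\kappa$ is nondecreasing in $b$, we may take $b=-a/16$. Then
\[
\Phi_4=y^2\big(\tfrac14y^2-\tfrac23ay+\tfrac{15}{32}a^2\big),\qquad
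\Phi_3=y\big(\tfrac13y^2-ay+\tfrac{15}{16}a^2\big),
\]
and both quadratic forms are positive definite. For $\kappa=2$, put $e=y_1+y_2-a$. Then $\Phi_2\ge e^2+\frac1{16}ey_2+\frac{15}{16}y_2^2$, and $y-at_0=(e-y_2,y_2)$.
\end{proof}

Our examples have variables $x=(u,y)$, with $u\in\RR^p$ and $p\in\{1,2\}$. Given $C^\infty$ functions $a(u)\ge0$ and $b(u)\ge-a(u)/16$, we set
\begin{equation}\label{model}
f_0(u,y)=\Phi_\kappa(y;a(u),b(u)),\qquad f=\chi f_0+(1-\chi)\|x\|^2,
\end{equation}
and let $g$ be the indicator function of $\RR^p\times Y_\kappa$. Here $\chi$ is a compactly supported $C^\infty$ function with values in $[0,1]$ that equals $1$ for $\|x\|\le3$. Assumption \ref{a1} holds, $F\ge0$, and $g=0$ when $\kappa=4$. A point $(u,0)$ with $\|u\|<3$ and $a(u)=b(u)=0$ is a global minimizer at which $\nabla f=0$. Its critical cone is $\RR^p\times Y_\kappa$, so its critical exponent is $\kappa$.

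\begin{theorem}[The exponent $\gamma/\kappa$ is optimal]\label{th:sharp}
Let $\kappa\in\{2,3,4\}$ and $\gamma\in[\kappa-1,\kappa)$. There is a problem {\rm(P)} with $f\in C^\infty$, and a global minimizer with critical exponent $\kappa$, at which the smallest exponent of the level-set EB is $\gamma$ and the smallest KL exponent is $\gamma/\kappa$. If $\gamma$ is rational, $f$ can be taken polynomial near the minimizer.
\end{theorem}

\begin{proof}
Let $\beta=\gamma-\kappa+2\in[1,2)$. Use \eqref{model} with $p=1$, $a(u)=e^{-1/u^2}$, $a(0)=0$, and $b=a^\beta$. If $\gamma$ is rational, take instead $a(u)=u^{2q}$, where $q$ and $q\beta$ are positive integers and $1/(2q)\le2-\beta$. In both cases $a$ and $b$ are smooth, and
\begin{equation}\label{aprime}
|a'|+|b'|=O(a^{\beta-1})\qquad(u\to0).
\end{equation}
By Lemma \ref{le:growth}, the zero set of $F$ near the origin is $\{y=a(u)t_0\}$. So $d\le\|y-at_0\|$.

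We first verify the level-set EB at the origin. If $\kappa=3,4$ and $y\ne0$, then
\[
R\ge|y|^{\kappa-3}\big((y-a)^2+a^{1+\beta}\big)\ge c|y|^{\kappa-2+\beta}=c|y|^\gamma ,
\]
because $\max\{|y-a|,a\}\ge|y|/2$. Now let $\kappa=2$, so that $\beta=\gamma$. We may assume $R\le1$. If $y_2=0$, then \eqref{dphi2} gives $R\ge2|y_1-a|\ge2d$. If $y_2>0$, the directions $(1,-1)$ and $(0,-1)$ are feasible for $y$, so \eqref{dphi2} gives
\[
2y_1+a^\gamma\le\sqrt2\,R,\qquad4y_2\le R+2a .
\]
Hence $d\le y_1+y_2+a\le CR^{1/\gamma}$. This proves the level-set EB with exponent $\gamma$, and Theorem \ref{th:KL} gives the KL exponent $\gamma/\kappa$.

Next let $u\to0$ with $u\ne0$. Take $y=a$ if $\kappa=3,4$, and $y=(0,(2a-b)/4)$ if $\kappa=2$. At these points $\|\nabla_yf\|=a^{\kappa-2}b=a^\gamma$. By homogeneity and \eqref{aprime}, $|\partial_uf|=O(a^{\kappa-1}a^{\beta-1})=O(a^\gamma)$. The last coordinate of $y$ is at least $a/4$ at these points, and it vanishes on the zero set. Therefore
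\[
R\le Ca^\gamma,\qquad d\ge a/4,\qquad F\ge ca^\kappa .
\]
So neither exponent can be lowered.
\end{proof}

\begin{example}[The rates are attained for $\gamma=4-1/q$]
Let $q\ge1$ be an integer, $g=0$, and $f(u,y)=(y^2-u^{2q})^2$ near the origin. With $e=\big||y|-|u|^q\big|\ge d$, we have
\[
\|\nabla f\|\ge4|y^2-u^{2q}|\max\{|y|,|u|^{2q-1}\}\ge4e^2\,e^{2-1/q}.
\]
So the level-set EB holds with $\gamma=4-1/q$. Gradient descent from $(u_0,0)$, with small $u_0>0$, follows the recursion $u_{k+1}=u_k-4q\epsilon u_k^{4q-1}$. Hence $u_k$ has exact order $k^{-1/(4q-2)}$, and both bounds in Theorem \ref{th:rates}(ii) are attained.
\end{example}

\section{Failure of convergence at the critical exponent}\label{sec:div}
Smooth functions with spiralling gradient trajectories are classical \cite{PdM,AMA}, and Besan\c con and Le \cite{BLe} give an example for discrete iterates. We use a function of this type as the parameter $a$ in \eqref{model}. The additional variable $y$ makes the level set so large that the error bound holds, while a non-global local minimum in $y$ keeps the iterates away from that set.

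\begin{theorem}[Non-convergence for $\gamma=\kappa$]\label{th:div}
Let $\kappa\in\{2,3,4\}$, with $n=3$ if $\kappa=3,4$ and $n=4$ if $\kappa=2$. There is a problem {\rm(P)} with $f\in C^\infty(\RR^n)$, and with $g=0$ if $\kappa=4$, that has a circle $\Gamma$ of global minimizers with the following properties.
\begin{itemize}
\item[{\rm(i)}] At every point of $\Gamma$ the critical exponent is $\kappa$, and the level-set EB holds with exponent $\kappa$.
\item[{\rm(ii)}] For any constants $m,M,\underline\epsilon,\overline\epsilon$ as in Assumption \ref{a2}, there is a nonempty relatively open set $\mathcal T\subset\dom F$ such that every VBPG sequence with these constants and $x^0\in\mathcal T$ has $\Gamma$ as its set of accumulation points.
\item[{\rm(iii)}] $F$ does not have the KL property at any point of $\Gamma$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $(r,\theta)$ be polar coordinates of $u\in\RR^2$. Put $a(u)=0$ for $r\le1$. For $r>1$ put
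\[
s=\frac1{r-1},\qquad\omega=s-\theta\pmod{2\pi},\qquad a(u)=\exp(-s-2\cos\omega).
\]
As $r\downarrow1$, each derivative of $a$ is $O(s^Ne^{-s})$ for some $N$, so $a\in C^\infty(\RR^2)$. For $1<r\le2$,
\begin{equation}\label{loga}
\|\nabla\log a\|^2=s^4(2\sin\omega-1)^2+\frac{4\sin^2\omega}{r^2}\ge(2\sin\omega-1)^2+\sin^2\omega\ge\frac15 .
\end{equation}
Use \eqref{model} with $p=2$ and $b=-a/16$. Write
\[
Y=Y_\kappa,\qquad\Psi(y,a)=\Phi_\kappa(y;a,-a/16),\qquad\phi(t)=\Psi(t,1),\qquad\Gamma=\{(u,0):\|u\|=1\}.
\]
The points of $\Gamma$ are global minimizers with critical exponent $\kappa$.

(i): Let $\|u\|\le2$, $\|y\|\le1$ and $\zeta\in\partial F(u,y)$. Then $\zeta=(\partial_a\Psi\,\nabla a,\ \nabla_y\Psi+\xi)$ with $\xi\in N_Y(y)$, and $\langle\xi,y\rangle=0$ because $Y$ is a cone. Euler's identity and \eqref{loga} give
\[
\kappa F=\langle y,\nabla_y\Psi+\xi\rangle+a\,\partial_a\Psi\le(1+\sqrt5)\|\zeta\| .
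\]
Thus
\begin{equation}\label{FR}
F\le CR\qquad\text{for }\|u\|\le2,\ \|y\|\le1,\ y\in Y.
\end{equation}
Near $\Gamma$, Lemma \ref{le:growth} now yields $d^\kappa\le\|y-at_0\|^\kappa\le CF\le CR$.

(ii): We proceed in three steps.

\emph{Step 1: a trapping region.} For $\kappa=3,4$ we have $\phi'(t)=t^{\kappa-3}((t-1)^2-1/16)$, and we put $t_*=5/4$. For $\kappa=2$ we put $t_*=(0,33/64)$. By \eqref{dphi2}, in this case $\nabla\phi(t_*)=(1/16,0)$ and $\partial_2^2\phi=4$. In all cases $t_*$ is a strict local minimizer of $\phi$ on $Y$, it is an isolated solution of
\begin{equation}\label{stat}
0\in\nabla\phi(t)+N_Y(t),
\end{equation}
and $\phi(t_*)>0$. By Euler's identity,
\begin{equation}\label{euler}
\partial_a\Psi(t_*,1)=\kappa\phi(t_*)>0 .
\end{equation}
The function
\[
V(\omega,t)=-\kappa(\omega+2\cos\omega)+\log\phi(t)
\]
has a strict local minimum at $(\pi/6,t_*)$ relative to $\RR\times Y$. Choose a compact neighborhood $B$ of this point in $(0,\pi/2)\times Y$ on which $\phi>0$, the only solution of \eqref{stat} is $t_*$, and $(\pi/6,t_*)$ is the only minimizer of $V$. Fix $V_0>V(\pi/6,t_*)$ below the minimum of $V$ on the boundary of $B$ relative to $\RR\times Y$. With $t=y/a(u)$, define
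\[
\mathcal T_\delta=\{(u,y)\in\dom F:\ 1<r<2,\ (\omega,t)\in B,\ V(\omega,t)<V_0,\ f_0(u,y)<\delta\}.
\]
This set is nonempty and relatively open in $\dom F$. On it, $f_0=a^\kappa\phi(t)$ is bounded above and below by constant multiples of $e^{-\kappa s}$. So $s\to\infty$, $a\to0$ and $y\to0$ uniformly on $\mathcal T_\delta$ as $\delta\to0$. We take $\delta$ small enough that $r\le3/2$ and $\|y\|\le1$ on $\mathcal T_\delta$. In particular, $f=f_0$ near its closure.

\emph{Step 2: for small $\delta$, no VBPG sequence leaves $\mathcal T_\delta$.} Let $x^0\in\mathcal T_\delta$, and let $z(\tau)$, $\tau\ge0$, be the piecewise linear path with $z(k)=x^k$. It lies in $\dom F$. Since $g$ is an indicator function, $\langle\xi^k,\Delta^k\rangle\ge0$. So \eqref{step} gives
\begin{equation}\label{mono}
\frac d{d\tau}f(z(\tau))\le-c_1\|\Delta^k\|^2\qquad\text{on }[k,k+1].
\end{equation}
While the path is in $\mathcal T_\delta$, take $\omega\in(0,\pi/2)$. Then $\theta=s-\omega$ is a continuous determination of the polar angle, and on the $k$th segment
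\begin{equation}\label{lyap}
V(\omega,t)=\log f+\kappa\theta,\qquad\Big|\frac{d\theta}{d\tau}\Big|\le\|\Delta^k\| .
\end{equation}

Suppose that the path first leaves $\mathcal T_\delta$ at time $\tau_0\in(k,k+1]$, and write $z=z(\tau_0)$. The angle $\theta$ is bounded on $[0,\tau_0)$, hence so is $s$, and therefore $r>1$ at $z$. Also $r<2$ and $f(z)<\delta$. Consequently $(\omega,t)\in B$ and $V(\omega,t)=V_0$ at $z$, and the left derivative of $V$ along the path is nonnegative there. By \eqref{mono} and \eqref{lyap},
\[
0\le-\frac{c_1\|\Delta^k\|^2}{f(z)}+\kappa\|\Delta^k\|.
\]
Thus $\|\Delta^k\|\le Ca^\kappa$, where $a$, $s$, $\omega$ and $t$ are now evaluated at $z$. By \eqref{step}, $\|\nabla f(z)+\xi^k\|\le Ca^\kappa$. We have
\[
\nabla f(z)=\big(a^\kappa\,\partial_a\Psi(t,1)\nabla\log a,\ a^{\kappa-1}\nabla\phi(t)\big),\qquad\xi^k\in\{0\}\times N_Y(t'),
\]
where $t'=y^{k+1}/a$ and $y^{k+1}$ is the $y$-component of $x^{k+1}$. Using \eqref{loga}, we obtain
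\begin{gather}
\|t'-t\|\le Ca^{\kappa-1},\qquad\dist\big(0,\nabla\phi(t)+N_Y(t')\big)\le Ca,\label{exit1}\\
|\partial_a\Psi(t,1)|\,|2\sin\omega-1|\le Cs^{-2}.\label{exit2}
\end{gather}
The constants depend only on $\kappa$, $B$, $c_1$ and $c_2$.

Suppose that exits occur, for some VBPG sequences, along a sequence $\delta\to0$. Then $a\to0$ and $s\to\infty$ at the exit points. Along a subsequence, $(\omega,t)\to(\hat\omega,\hat t)\in B$ with $V(\hat\omega,\hat t)=V_0$. The graph of $N_Y$ is closed, so \eqref{exit1} shows that $\hat t$ solves \eqref{stat}. Thus $\hat t=t_*$. Then \eqref{euler} and \eqref{exit2} give $\hat\omega=\pi/6$. This contradicts $V_0>V(\pi/6,t_*)$. So there is $\delta>0$ for which no path leaves $\mathcal T=\mathcal T_\delta$.

\emph{Step 3: the accumulation points.} Let $x^0\in\mathcal T$. Since $R(x^k)\to0$, \eqref{FR} gives $F(x^k)\to0$. Hence $s\to\infty$, $r\to1$ and $y\to0$ along the sequence. The angles $\theta=s-\omega$ tend to infinity, and their increments are at most $\|\Delta^k\|\to0$ in absolute value. So the set of accumulation points is exactly $\Gamma$.

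(iii): This follows from (ii) and Proposition \ref{pr:KL}.
\end{proof}

\begin{remark}
For $\kappa=4$ the theorem applies in particular to gradient descent with any constant step size smaller than $1/L$. It also shows that the level-set EB is strictly weaker than the KL property among $C^\infty$ functions. By Theorem \ref{th:KL}, the exponent $4$ is the smallest one for which this can happen at a minimizer.
\end{remark}

\section{Convergence for every exponent in two variables}\label{sec:plane}
We finally show that the dimension three in the unconstrained example cannot be lowered, even if larger exponents are allowed.

\begin{theorem}[Planar convergence]\label{th:plane}
Let $n=2$, $g=0$ and $f\in C^\infty$. Suppose that a VBPG sequence accumulates at a local minimizer $\ox$ at which the level-set EB holds with some exponent $\gamma>0$. Then the sequence converges to $\ox$.
\end{theorem}

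\begin{proof}
Normalize so that $\ox=0$ and $\oF=0$. If $f(x^k)=0$ for some $k$, the sequence is eventually constant by \eqref{descent}. So we may assume that $f(x^k)>0$ for all $k$. In particular, $f$ does not vanish identically near $0$.

\emph{Step 1: some derivative of $f$ at $0$ is nonzero.} Suppose not, and fix an integer $N>\gamma+1$. Then $0\le f(w)\le(A\|w\|)^N$ near $0$. Let $w_j$ and $\rho_j$ be given by Lemma \ref{le:slow}, and put
\[
f_j(e)=\rho_j^{-N}f(w_j+\rho_je),\qquad\|e\|\le1 .
\]
For large $j$, these functions and their derivatives of order $N$ are uniformly bounded. So their Taylor polynomials of degree $N-1$ at $0$ are uniformly bounded on the unit disk, and hence have bounded coefficients. It follows that $\|\nabla f_j\|\le C$ on the disk. Since $f_j(0)=1$, we get $d(w_j)\ge c\rho_j$ and $R(w_j)\le C\rho_j^{N-1}$. As $\rho_j\to0$ and $N-1>\gamma$, this contradicts the level-set EB.

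\emph{Step 2: $\Omega$ is a single point.} Suppose not. Let $q$ be the smallest order of vanishing of $f$ at a point of $\Omega$, attained at $z$. We have $q\ge2$ because $f$ and $\nabla f$ vanish on $\Omega$, and $q<\infty$ by Step 1. Some partial derivative of $f$ of order $q-1$ has nonzero gradient at $z$, and it vanishes on $\Omega$. Take it as the coordinate $y$ of a smooth chart $(u,y)$ centered at $z$. In this chart $\Omega\subset\{y=0\}$.

The set $\Omega$ contains a nontrivial segment of the $u$-axis with endpoint $z$. Otherwise there would be points of the axis outside $\Omega$ on both sides of $z$ and arbitrarily close to it. The part of $\Omega$ between two such points is open and closed in $\Omega$, so connectedness would force $\Omega=\{z\}$.

Choose an interior point $z'$ of this segment so close to $z$ that $f$ vanishes to order exactly $q$ at $z'$. All derivatives of $f$ of order less than $q$ vanish on the segment. So near $z'$ we have $f=y^qf_1(u,y)$, with $f_1$ smooth and $f_1(z')\ne0$. Therefore
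\[
|\partial_yf|\ge c|y|^{q-1}\ge c|f|^{1-1/q}\qquad\text{near }z'.
\]
Thus $f$ has the KL property at $z'\in\Omega$. By Proposition \ref{pr:KL} the sequence converges, a contradiction.
\end{proof}

\end{document}
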